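# Optimal Flow Sets of Generalized Flow Networks: Cost Invariance and Topological Universality

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the set of optimal flows of the generalized network flow (GNF) problem. In this problem, the two flows of each line are related by a continuous, convex, strictly decreasing function, flows and injections have box limits, and nodal costs are convex and strictly increasing. The optimal set is known to be disconnected in some cases. We ask which shapes it can take and which data determine its shape, and we prove three results for feasible instances. First, the optimal set is the product of a convex set and a set that depends only on the lines and the lower injection limits. Neither its homotopy type nor the exactness of the standard convex relaxation depends on the costs or the upper injection limits. Second, if the line functions are strictly convex, the feasible set deformation retracts onto the optimal set. Third, given any non-affine line function, the homotopy type of every nonempty finite simplicial complex is attained on a subgraph of the square lattice, of maximum degree three, built from copies of that one line. On such networks, deciding whether the optimal set is connected is PSPACE-hard, and deciding whether it is simply connected is undecidable.**

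## I. Introduction

Many networks lose part of the commodity that they carry. Proportional losses lead to networks with gains [4], whose constraints are linear. Losses in electrical lines are nonlinear, and this led Sojoudi and Lavaei [2] to the generalized network flow (GNF) problem. They showed that a convex relaxation, called CGNF, finds the optimal injections of every feasible instance, although the flows that it returns may violate the line equations. The relaxed model has since been extended to hypergraphs [5].

Fattahi and Lavaei [1] turned from injections to flows; see also the journal version [3]. They proved that CGNF is exact when the optimal injection vector is a Pareto point. For the other cases, they used optimal Lagrange multipliers to split the network into two parts joined by congested lines, with correct flows on one part. They also placed the optimal flows on the boundary of a convex set and pointed out that these flows may form exponentially many components.

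Related questions have been studied for AC power networks. Feasibility is NP-hard there [9], and methods are available for finding feasible paths [7] or certifying their absence [8]. Zhou and Low [6] gave general conditions under which a relaxation is exact and local optima are global. Those conditions force the feasible set to be connected, so they do not cover the disconnected instances of [1].

The description in [1] suggests a question that, to our knowledge, has not been considered: *which shapes can the set of optimal flows have, and which data decide its shape?* One might expect the costs to matter, since they determine the multipliers. One might also expect the shapes to be simple when all lines are identical and only slightly lossy. We show that both expectations are wrong.

1. We give a decomposition that uses no multipliers and is the same for all costs and upper injection limits (Theorem 1). It isolates all of the non-convexity of the optimal set. It also gives a necessary and sufficient condition for exactness that does not involve the costs.
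2. For strictly convex lines, and under a somewhat weaker hypothesis, the feasible set deformation retracts onto the optimal set (Theorem 2).
3. For each fixed non-affine line, lattice networks made of copies of that line realize every nonempty finite complex up to homotopy (Theorem 3 and Corollary 2). Thus the optimal flows may be homotopy equivalent to a torus or a projective plane, and their fundamental group may be any finitely presented group.

The third result is a universality theorem in the tradition of Mnëv [10] and Kapovich and Millson [11]. Those constructions simulate arithmetic. Ours instead shows that a long path of slightly nonlinear lines behaves as a switch, and then applies the constraint logic of Hearn and Demaine [12]. Other borrowed ideas are credited where they are used.

### A. Notations

- Inequalities, maxima and minima of vectors are taken entry-wise.
- $A\simeq B$ means that the spaces $A$ and $B$ are homotopy equivalent.
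- The square lattice is the grid graph on $\mathbb Z^2$. A site is even or odd according to the sum of its coordinates.

## II. Problem Statement

Let $\mathcal G$ be a finite graph with node set $\mathcal N$. Parallel lines are allowed. Every line $(i,j)$ has a reference direction and two flows $p_{ij}$ and $p_{ji}$, which enter it at $i$ and $j$. They satisfy

$$p_{ji}=f_{ij}(p_{ij}),\qquad p_{ij}^{\min}\le p_{ij}\le p_{ij}^{\max},\tag{1}$$

where the limits are finite and $f_{ij}$ is continuous, convex and strictly decreasing. The inverse $f_{ji}=f_{ij}^{-1}$ has the same properties on the image interval $[p_{ji}^{\min},p_{ji}^{\max}]$. A line is called strictly convex if $f_{ij}$, equivalently $f_{ji}$, is strictly convex.

A *flow* $\mathbf x$ lists $p_{ij}$ in the reference direction of every line, so the flows form a box $\mathcal X$. The injection at node $i$ is

$$P_i(\mathbf x)=\sum_j p_{ij}(\mathbf x),$$

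which is a continuous convex function on $\mathcal X$. Node $i$ has limits $l_i\le u_i\le+\infty$, with $l_i$ finite, and a convex, strictly increasing cost $c_i:\mathbb R\to\mathbb R$.

**Generalized network flow (GNF):**

$$\underset{\mathbf x\in\mathcal X}{\text{minimize}}\ \ \sum_{i\in\mathcal N}c_i(P_i(\mathbf x))\qquad\text{subject to}\quad \mathbf l\le P(\mathbf x)\le\mathbf u.\tag{2}$$

We write $\mathcal F$ for the feasible set of (2) and $\mathcal O$ for its set of global minimizers.

**Convexified generalized network flow (CGNF):** Both flows of each line are treated as variables within their intervals, and the equation in (1) is replaced by $p_{ji}\ge f_{ij}(p_{ij})$. The costs and the injection limits are unchanged.

*Definition 1:* As in [1], CGNF is **equivalent** to GNF if the two problems have the same optimal solutions.

## III. Cost-Independent Network Decomposition

In this section, we locate the part of the network that is responsible for the shape of $\mathcal O$.

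*Definition 2:* A set $Z\subseteq\mathcal N$ is **oversupplied** if there is a flow $\mathbf x\in\mathcal X$, called a witness, such that

- $p_{ij}(\mathbf x)=p_{ij}^{\max}$ on every line with $i\in Z$ and $j\notin Z$;
- $P_i(\mathbf x)<l_i$ for every $i\in Z$.

Such a set can export at full capacity and still have a surplus at each node. It is a lossy counterpart of a violated cut in Gale's feasibility theorem [15]. With nonlinear lines it need not cause infeasibility, because the surplus may be dissipated inside the set.

*Example 1:* Join two nodes by $k\ge2$ lines with $f(x)=-x+rx^2$ and $|x|\le1$, where $0<r<1/2$. Let $\mathbf l=(0,r\rho^2)$ with $0<\rho\le1$. A small negative flow on every line shows that $\mathcal N$ is oversupplied. For all costs and upper limits, $\mathcal O$ is the $(k-2)$-sphere given by $\sum x_e=0$ and $\sum x_e^2=\rho^2$.

*Lemma 1:* The union of two oversupplied sets is oversupplied.

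*Proof:* Let $\mathbf x^1$ and $\mathbf x^2$ be witnesses for $Z_1$ and $Z_2$. Use $\mathbf x^1$ on the lines that meet $Z_1$, and $\mathbf x^2$ on the other lines. Every line leaving $Z_1\cup Z_2$ is then at its outward limit. Nodes of $Z_1$ have their injections from $\mathbf x^1$. At a node $i\in Z_2\setminus Z_1$, each flow $p_{ij}$ with $j\in Z_1$ is at its lower limit. Hence the injection at $i$ is at most $P_i(\mathbf x^2)<l_i$. ■

*Definition 3:* Let $\mathcal Z$ be the largest oversupplied set, which may be empty. A line is **interior**, **cut** or **exterior** if it has two, one or no endpoints in $\mathcal Z$, respectively. Let $\mathbf x^{\rm cut}$ put every cut line at its outward limit. Let $\mathcal S$ be the set of flows on the interior lines that, together with $\mathbf x^{\rm cut}$, give $P_i=l_i$ for all $i\in\mathcal Z$.

The objects $\mathcal Z$, $\mathbf x^{\rm cut}$ and $\mathcal S$ depend only on the lines and on $\mathbf l$.

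We need a way to interpolate between two flows $\mathbf x,\mathbf y\in\mathcal X$. Say that node $i$ *owns* the line $(i,j)$ if $p_{ij}(\mathbf x)>p_{ij}(\mathbf y)$. Each line on which the two flows differ has exactly one owner. For $\mathbf z\in[0,1]^{\mathcal N}$, define $\mathbf y[\mathbf z]\in\mathcal X$ by setting

$$p_{ij}(\mathbf y[\mathbf z])=p_{ij}(\mathbf y)+z_i\big(p_{ij}(\mathbf x)-p_{ij}(\mathbf y)\big)\tag{3}$$

on each line owned by $i$, and leaving unowned lines unchanged. Every entry of $\mathbf y[\mathbf z]$ lies between the corresponding entries of $\mathbf x$ and $\mathbf y$. Ownership changes only where these entries coincide, so $\mathbf y[\mathbf z]$ is jointly continuous in $(\mathbf x,\mathbf y,\mathbf z)$.

The next lemma is a form of the box-preserving property of [2], [3]. The use of a greatest proportional solution follows the clearing vectors of Eisenberg and Noe [14].

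*Lemma 2:* Let $\mathbf t\ge P(\mathbf y)$, and call $\mathbf z$ admissible if $P(\mathbf y[\mathbf z])\le\mathbf t$. There is a greatest admissible vector $\mathbf z^*$, and

$$\min\{\mathbf t,P(\mathbf x)\}\le P(\mathbf y[\mathbf z^*])\le\mathbf t.\tag{4}$$

*Proof:* The function $P_i(\mathbf y[\mathbf z])$ is nondecreasing in $z_i$ and nonincreasing in every other entry. The admissible set is therefore closed under maxima. It is compact and contains $\mathbf 0$, so it has a greatest element.

Suppose that $P_i(\mathbf y[\mathbf z^*])<t_i$. Then $z_i^*=1$, since otherwise $z_i^*$ could be increased. The lines owned by $i$ thus carry the same flows as in $\mathbf x$. Every other line at $i$ has $p_{ij}\ge p_{ij}(\mathbf x)$. Hence $P_i(\mathbf y[\mathbf z^*])\ge P_i(\mathbf x)$. ■

*Theorem 1:* Assume that GNF is feasible.

1) There is a nonempty compact convex set $\mathcal C$ of flows on the exterior lines such that
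$$\mathcal O=\mathcal S\times\{\mathbf x^{\rm cut}\}\times\mathcal C.\tag{5}$$
If the exterior lines are strictly convex, then $\mathcal C$ is a single point.

2) CGNF is equivalent to GNF if and only if $\mathcal Z$ is empty.

*Proof:* Define the convex function

$$J(\mathbf x)=\sum_i c_i\big(\max\{P_i(\mathbf x),l_i\}\big).$$

Let $J^*$ be its minimum over $\{\mathbf x\in\mathcal X: P(\mathbf x)\le\mathbf u\}$, and let $\hat{\mathcal O}$ be the compact convex set of minimizers. Put $D(\mathbf x)=\{i:P_i(\mathbf x)<l_i\}$.

*Step 1: $D(\mathbf x)\subseteq\mathcal Z$ for every $\mathbf x\in\hat{\mathcal O}$.* Choose $\mathbf x'\in\hat{\mathcal O}$ such that $D(\mathbf x')$ contains $D(\mathbf x)$ and is maximal under inclusion. Suppose that a line from $i\in D(\mathbf x')$ to $j\notin D(\mathbf x')$ has $p_{ij}<p_{ij}^{\max}$. Increase $p_{ij}$ slightly. Then $P_i$ stays below $l_i$, while $P_j$ strictly decreases. If $P_j$ was above $l_j$, then $J$ decreases. If $P_j$ was equal to $l_j$, then $J$ is unchanged and $D$ grows. Both outcomes are impossible. Hence $\mathbf x'$ is a witness for $D(\mathbf x')$, and $D(\mathbf x')\subseteq\mathcal Z$.

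*Step 2: the structure of $\hat{\mathcal O}$.* Given $\mathbf x\in\hat{\mathcal O}$, obtain $\hat{\mathbf x}$ by replacing its interior and cut flows with those of a witness for $\mathcal Z$. Then $P_i(\hat{\mathbf x})<l_i$ on $\mathcal Z$, and $P_j(\hat{\mathbf x})\le P_j(\mathbf x)$ outside $\mathcal Z$. The latter inequality is strict if a cut line at $j$ is not at its outward limit in $\mathbf x$.

No term of $J$ has increased. Therefore $\hat{\mathbf x}\in\hat{\mathcal O}$, and no term has decreased. Step 1 gives $P_j(\hat{\mathbf x})\ge l_j$ outside $\mathcal Z$. Since the costs are strictly increasing, it follows that $P_i(\mathbf x)\le l_i$ on $\mathcal Z$ and that $\mathbf x$ has cut flows $\mathbf x^{\rm cut}$.

Once the cut flows are fixed, the two sides of the cut are independent. Thus

$$\hat{\mathcal O}=\mathcal A\times\{\mathbf x^{\rm cut}\}\times\mathcal C,\tag{6}$$

where $\mathcal A$ consists of the interior flows with $P_i\le l_i$ on $\mathcal Z$, and $\mathcal C$ is the projection of $\hat{\mathcal O}$ to the exterior lines.

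*Step 3: proof of part 1.* Apply Lemma 2 with $\mathbf x\in\mathcal F$, $\mathbf y\in\hat{\mathcal O}$ and $\mathbf t=\max\{P(\mathbf y),\mathbf l\}$. The result is a feasible flow of cost at most $J^*$. On $\mathcal F$, the cost equals $J$. Hence $\mathcal O=\hat{\mathcal O}\cap\mathcal F$, and (5) follows from (6) and Step 1.

Suppose that two points of $\hat{\mathcal O}$ differ on a strictly convex exterior line with head $j$. At their midpoint, $P_j$ is strictly below the average of its two values, and it is at least $l_j$ by Step 1. This gives $J<J^*$ at the midpoint, a contradiction.

*Step 4: proof of part 2.* Consider a feasible point of CGNF with injections $\mathbf p$, and let $\mathbf x$ collect its flows in the reference directions. Then $P(\mathbf x)\le\mathbf p$, so its cost is at least $J(\mathbf x)\ge J^*$. By Step 3, both problems have optimal value $J^*$.

If $\mathcal Z=\emptyset$ and this point is optimal, then $\mathbf x\in\hat{\mathcal O}$, and Step 1 gives $P(\mathbf x)\ge\mathbf l$. Equality of the costs forces $P(\mathbf x)=\mathbf p$. Hence every line equation holds.

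If $\mathcal Z\ne\emptyset$, start from the flow $\hat{\mathbf x}$ of Step 2. At each $i\in\mathcal Z$, raise the flows $p_{ij}$ until their sum is $l_i$, without adjusting the opposite flows. This can be done within the limits, because feasibility of GNF implies $\sum_jp_{ij}^{\max}\ge l_i$. The result is feasible for CGNF, has cost $J^*$, and violates a line equation. ■

*Corollary 1:* Fix the lines and $\mathbf l$, and let the costs and upper injection limits vary over choices for which GNF is feasible. Then $\mathcal O\simeq\mathcal S$ for every choice. If the exterior lines are strictly convex, all these optimal sets are translates of one another. Moreover, CGNF is equivalent to GNF either for every choice or for none.

*Proof:* The objects in Definition 3 do not change, and $\mathcal C$ is contractible. The claims follow from Theorem 1. ■

## IV. Retraction of the Feasible Set

We next show that the feasible set has the same topology as the optimal set. This result will also be used to compute the homotopy types in Section V.

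*Theorem 2:* Assume that GNF is feasible and that every cut or exterior line is strictly convex. Then $\mathcal O$ is a strong deformation retract of $\mathcal F$. In particular, this holds with no strict convexity assumption when $\mathcal Z=\mathcal N$.

*Proof:* Fix $\hat{\mathbf x}$ as in Step 2 above, and put $\mathbf q=\max\{P(\hat{\mathbf x}),\mathbf l\}$. By Theorem 1, every optimal flow has injection vector $\mathbf q$. For $\mathbf x\in\mathcal F$ and $\tau\in[0,1]$, let

$$\mathbf y=(1-\tau)\mathbf x+\tau\hat{\mathbf x},\qquad \mathbf t=(1-\tau)P(\mathbf x)+\tau\mathbf q.$$

Convexity gives $P(\mathbf y)\le\mathbf t$, and clearly $\mathbf l\le\mathbf t\le\mathbf u$. Define $R(\mathbf x,\tau)=\mathbf y[\mathbf z^*]$ by Lemma 2. By (4), this flow is feasible, and

$$J(R(\mathbf x,\tau))\le(1-\tau)J(\mathbf x)+\tau J^*,\qquad \|R(\mathbf x,\tau)-\mathbf x\|\le\tau\|\hat{\mathbf x}-\mathbf x\|.\tag{7}$$

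Thus $R(\mathbf x,0)=\mathbf x$ and $R(\mathbf x,1)\in\mathcal O$. If $\mathbf x\in\mathcal O$, then $\mathbf t=P(\mathbf x)$, so $\mathbf z^*=\mathbf 1$ and $R(\mathbf x,\tau)=\mathbf x$.

It remains to prove continuity. At $\tau=0$, this follows from (7). For $\tau>0$, we use a scaling argument familiar from the theory of concave operators [16]. By (3), admissibility reads

$$A_iz_i\le\kappa_i+G_i(\mathbf z),\qquad i\in\mathcal N.\tag{8}$$

The terms in (8) are as follows:

- $A_i$ is the sum of $p_{ij}(\mathbf x)-p_{ij}(\mathbf y)$ over the lines owned by $i$.
- $\kappa_i=t_i-P_i(\mathbf y)\ge0$. For $i\in\mathcal Z$, we have $\kappa_i\ge\tau(l_i-P_i(\hat{\mathbf x}))>0$.
- $G_i$ has one term for each line at $i$ that is owned by its other endpoint $j$. This term is concave and increasing in $z_j$, and it vanishes at $z_j=0$. It is strictly concave if $i\notin\mathcal Z$.

Fix $0<\eta<1$. Put $z_i'=\eta z_i^*$ if $A_i>0$, and $z_i'=0$ otherwise. Entries with $A_i=0$ do not affect the flow, so $G_i(\mathbf z')\ge\eta G_i(\mathbf z^*)$.

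We claim that $\mathbf z'$ satisfies (8) strictly whenever $z_i'>0$. If $\kappa_i>0$, this follows by multiplying (8) for $\mathbf z^*$ by $\eta$. If $\kappa_i=0$, then $i\notin\mathcal Z$ and $G_i(\mathbf z^*)\ge A_iz_i^*>0$. Strict concavity then gives $G_i(\mathbf z')>\eta G_i(\mathbf z^*)\ge A_iz_i'$.

These strict inequalities persist under small changes of $(\mathbf x,\tau)$. The constraints with $z_i'=0$ hold for all parameters. Hence $\mathbf z'$ is admissible in a neighborhood of $(\mathbf x,\tau)$.

Now let $(\mathbf x^k,\tau^k)\to(\mathbf x,\tau)$, and let $\mathbf z^\infty$ be any limit point of the corresponding greatest admissible vectors. It is admissible at the limit, so $\mathbf z^\infty\le\mathbf z^*$. The preceding paragraph gives $\mathbf z^\infty\ge\mathbf z'$ for every $\eta<1$. Therefore $z_i^\infty=z_i^*$ whenever $A_i>0$, and $\mathbf y[\mathbf z^\infty]=\mathbf y[\mathbf z^*]$. Joint continuity of the interpolation now yields $R(\mathbf x^k,\tau^k)\to R(\mathbf x,\tau)$. ■

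Under the hypothesis of Theorem 2, two optimal flows that can be joined through feasible flows can already be joined through optimal ones. The estimates (7) do not use strict convexity. They therefore also show that every local minimum of GNF is global.

## V. Realization of Homotopy Types

Theorem 1 shows which data determine the shape of $\mathcal O$. This section determines which homotopy types occur. Fix a continuous, convex, strictly decreasing function $f:[a,b]\to\mathbb R$ that is **not affine**.

*Definition 4:* An **$f$-lattice network** is a finite connected subgraph of the square lattice, of maximum degree at most three, in which every line has function $f$ and limits $[a,b]$. The reference directions go from even sites to odd sites.

*Definition 5:* Let $\Phi$ be a formula in conjunctive normal form on variables $z_1,\dots,z_n$. We assume that it has at least one clause, and that no clause is empty or contains complementary literals. At a point $\mathbf z\in[0,1]^n$, declare the literal $z_i$ true if $z_i=1$, and the literal $\bar z_i$ true if $z_i=0$. Let $K_\Phi$ be the set of points at which every clause has a true literal.

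Equivalently, $K_\Phi$ is the union of the faces of the cube all of whose vertices satisfy $\Phi$.

*Theorem 3:* There is a finite set $L\subset\mathbb R$, depending only on $f$, with the following property. From any satisfiable $\Phi$, one can construct in polynomial time an $f$-lattice network and lower limits $l_i\in L$ such that, for all costs and all $\mathbf u\ge\mathbf l$, GNF is feasible and

$$\mathcal O=\{\mathbf x\in\mathcal X:P(\mathbf x)=\mathbf l\}\simeq K_\Phi.$$

Since $f$ is fixed, an instance is described by its graph and by one label from $L$ per node. The following example shows the mechanism behind the proof.

*Example 2:* Take a path of lines with $f(x)=-x+rx^2$ and $|x|\le1$, where $0<r<1/2$, and let every intermediate node inject $r$. Successive flows obey $x\mapsto x+r(1-x^2)$. This map repels from $-1$ and attracts to $1$. On a long path, the last flow is therefore close to $1$ unless the first is close to $-1$. However small $r$ is, a sufficiently long path acts as one line with a nearly L-shaped characteristic. Only one end at a time can be far from its extreme value, as with an edge that points to at most one of its endpoints.

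### A. Constraint Graphs

We use a continuous form of constraint logic [12]. Edges that may temporarily point to neither end appear in [13].

*Definition 6:* A **constraint graph** $H$ is a multigraph in which each vertex has a monotone Boolean function of its incident edge-ends. Each edge has a position in $[0,1]$. It *points to* one end at position $0$, to the other end at position $1$, and to neither end in between. A vertex *accepts* if its function is true when exactly the ends that are pointed to are set to true. Let $K(H)$ be the set of position vectors accepted by all vertices.

By monotonicity, $K(H)$ is a union of faces of a cube. Two kinds of vertices are called *basic*:

- An **OR vertex** has degree one, two or three. It accepts if some edge points to it.
- An **AND vertex** has degree three and function $e_0\vee(e_1\wedge e_2)$. The edges $e_1$ and $e_2$ are its *paired* edges.

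Subdividing an edge by an OR vertex preserves $K(H)$ up to homeomorphism. Indeed, the accepted positions of the two halves form an arc. Its two endpoints are the only accepted positions in which a half points to one of the original ends.

A second operation replaces a vertex by a circuit. Here a *circuit* is an acyclic arrangement of two-input OR gates, two-input AND gates, splitters with one input and two outputs, and one terminal that receives the result. Regard its wires as edges and its gates as basic vertices:

- OR gates and the terminal become OR vertices.
- An AND gate becomes an AND vertex whose inputs are paired.
- A splitter becomes an AND vertex whose outputs are paired.

*Lemma 3:* Let $v$ be a vertex of $H$ without loops. Obtain $H'$ by replacing $v$ with a circuit that computes its function and has the edges at $v$ as its input wires. Then $K(H')\simeq K(H)$.

*Proof:* Call a wire *forward* if it points to its head, and *backward* if it points to its tail. A gate is *enabled* if its forward inputs suffice to make its output true. A gate other than the terminal accepts exactly when it is enabled or all its outputs are backward. The terminal accepts exactly when its input is forward.

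Consider the projection that forgets the internal wires. Fix the positions of all other edges, and evaluate the circuit with the forward input wires set to $1$ and the remaining input wires set to $0$. By induction along the circuit, every internal wire of value $0$ must be backward. Thus the new vertices can all accept only if the circuit evaluates to $1$. In that case they do accept when the internal wires of value $1$ are forward and the others are backward. The projection therefore maps $K(H')$ onto $K(H)$.

To contract a fiber, move the internal wires of value $1$ to the forward position, one at a time in topological order. The tail of the moving wire is already enabled, and its head continues to accept by monotonicity. This homotopy stays in the fiber and ends at a single point.

Each fiber is thus a contractible union of faces of a cube. By Smale's mapping theorem [17] and Whitehead's theorem, a continuous surjection between compact polyhedra whose fibers are contractible polyhedra is a homotopy equivalence. ■

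*Lemma 4:* From $\Phi$, one can construct in polynomial time a connected, simple, planar constraint graph $H$ with $K(H)\simeq K_\Phi$, such that all vertices are basic and no two AND vertices are adjacent.

*Proof:* Start with one vertex and $n$ loops, whose $2n$ ends represent the literals. Give the vertex the function $\Phi$, viewed as a monotone function of these literals. The resulting set is $K_\Phi$.

Subdivide the loops. Replace the original vertex by a circuit for the disjunction of $\Phi$ with the conjunction of all $2n$ literals. This is the same monotone function, and the extra term ensures that every input is used. All vertices are now basic.

Draw this graph with polynomially many crossings, each involving two edges. At a crossing, subdivide both edges and merge the two new vertices. The merged vertex has edges $N,E,S,W$ in cyclic order, and its function is

$$(N\vee S)\wedge(E\vee W)=(N\wedge E)\vee(E\wedge S)\vee(S\wedge W)\vee(W\wedge N).\tag{9}$$

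The right side of (9) has a planar circuit with its inputs on the outside. Place four splitters, one per input, around a circle, and put an AND gate between each consecutive pair. Inside the circle, combine the four outputs by a planar tree of three OR gates, followed by the terminal. Substitute this circuit at every crossing, using Lemma 3.

Finally, subdivide every edge once. The graph becomes simple, and its AND vertices are no longer adjacent. ■

### B. Long Paths as Switches

Write the flow at the tail of a line as $a+(b-a)s$ with $s\in[0,1]$. The flow at its head is then $f(b)+(f(a)-f(b))\psi(s)$, where $\psi$ is a convex decreasing homeomorphism of $[0,1]$. Since $f$ is not affine, $\psi(s)<1-s$ on $(0,1)$.

In an $f$-lattice network, even nodes meet only tails and odd nodes meet only heads. After an increasing affine change that depends only on parity and degree, the injection is therefore $\sum s_e$ at an even node and $\sum\psi(s_e)$ at an odd node. We use these normalized injections below.

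Define

$$g(s)=\psi^{-1}(1-\psi(s)),\qquad\varphi(s)=s+g(s).$$

The function $g$ is a convex decreasing involution of $[0,1]$. For $0<s<1$, the inequality $\psi(s)+\psi(1-s)<1$ gives $g(s)<1-s$. Hence $\varphi$ is convex, equals $1$ at both endpoints, is smaller than $1$ in between, and satisfies $\varphi\circ g=\varphi$.

Choose $0<\alpha\le1/4$ so small that $g(\alpha)>\alpha$ and $\varphi(\alpha)>\min\varphi$, and set

$$\delta=\alpha/24,\qquad\epsilon=\delta^2/4.$$

For $\beta\in\{0,\alpha\}$, consider a path of $2k$ lines between two even nodes, with variables $s_1,s_1',\dots,s_k,s_k'$ in this order. Fix the intermediate injections by

$$\psi(s_j)+\psi(s_j')=1\quad(1\le j\le k),\qquad s_j'+s_{j+1}=\varphi(\beta)\quad(1\le j<k).\tag{10}$$

Call $\xi=s_1-\beta$ and $\xi'=s_k'-\beta$ the two *excesses* of the path, and call $w=1-\beta$ its *weight*.

*Lemma 5:* There is $k_0$, depending only on $f$, such that the following holds for both values of $\beta$ and all $k\ge k_0$. The solutions of (10) are parametrized continuously and bijectively by $\xi$ in an interval $[d,w]$, where $-\epsilon\le d\le0$. They satisfy $\xi'=F(\xi)$ for a convex decreasing involution $F$ of this interval. Moreover, $F(\epsilon)\le\epsilon$, and $F$ is $\delta$-Lipschitz on $[\delta,w]$.

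*Proof:* Equations (10) give $s_j'=g(s_j)$ and $s_{j+1}=h(s_j)$, where

$$h(s)=\varphi(\beta)-g(s)=s+\varphi(\beta)-\varphi(s).$$

The map $h$ is increasing and concave, is at most $1$, and fixes $\beta$. The values of $s_1$ whose first $k-1$ iterates stay nonnegative thus form a closed interval containing $[\beta,1]$. On this interval, $s_k'=g(h^{k-1}(s_1))$ is continuous, convex and strictly decreasing. Reversing the path preserves (10). Hence $F$ is an involution of an interval $[d,w]$ with $d\le0$, and $F(w)=d$.

The value $\varphi(\beta)=\varphi(g(\beta))$ is not the minimum of $\varphi$. By convexity, $\varphi$ is smaller than this value strictly between $\beta$ and $g(\beta)$, and larger to the right of $g(\beta)$. Consequently $h^k(s)\to g(\beta)$ monotonically for every $s\in(\beta,1]$. It follows that $F(\xi)\to0$ as $k\to\infty$ for each fixed $\xi\in(0,w]$. For large $k$, we therefore have $d=F(w)\ge-\epsilon$ and $F(\epsilon)\le\epsilon$.

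Finally, convexity bounds the absolute slope of $F$ on $[\delta,w]$ by

$$\frac{F(\epsilon)-F(\delta)}{\delta-\epsilon}\le\frac{2\epsilon}{\delta-\epsilon}\le\delta.\qquad■$$

### C. Proof of Theorem 3

*Step 1: the network.* Take $H$ from Lemma 4. A planar graph of maximum degree at most four can be drawn, in polynomial time and area, with its vertices at lattice sites and its edges along internally disjoint lattice paths [18]. Scale such a drawing of $H$ by $2k_0$. The vertices of $H$ now occupy even sites, and each edge is a path of $2k$ lines for some $k\ge k_0$.

Use $\beta=\alpha$ on the paired edges of AND vertices, and $\beta=0$ on all other edges. Since no two AND vertices are adjacent, each AND vertex has weight $1-\alpha$ on its paired edges and weight $1$ on its third edge.

Set the lower limits at the intermediate nodes according to (10). At a vertex $v$ of $H$, choose the lower limit that expresses

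$$\sum_{e\ni v}\xi_{v,e}\ge T_v,\qquad T_v=\begin{cases}1/2&\text{at an OR vertex},\\ 1-\alpha/2&\text{at an AND vertex},\end{cases}\tag{11}$$

where $\xi_{v,e}$ is the excess of the path $e$ at $v$. All lower limits come from a finite set $L$ that depends only on $f$.

Let $M$ be a set of edges at $v$, with total weight $w(M)$. Checking the two vertex types gives

$$w(M)\ge T_v+\alpha/2\ \text{ if $v$ accepts $M$},\qquad w(M)\le T_v-\alpha/2\ \text{ otherwise}.\tag{12}$$

By Lemma 5, each path satisfying (10) can be regarded as a single line with function $F$. This defines an auxiliary GNF problem on the graph $H$, with lower limits (11), no upper limits, and arbitrary costs. Denote its feasible set by $\mathcal F_H$.

*Step 2: $\mathcal F_H\simeq K(H)$.* Identify the parameter interval of each auxiliary line with $[0,1]$, so that $e$ points to $v$ exactly when $\xi_{v,e}=w_e$. Every excess is at least $-\epsilon$, and $3\epsilon<\alpha/2$. Thus (12) gives $K(H)\subseteq\mathcal F_H$.

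For each edge $e$, choose a continuous map $\chi_e$ of $[\delta,w_e]$ to itself such that

$$\chi_e(\xi)\ge\xi,\qquad\chi_e(\delta)=\delta,\qquad\chi_e(\xi)=w_e\ \text{ for }\xi\ge2\delta.$$

Since $F(\epsilon)\le\epsilon<\delta$, at most one end of each line has excess $\xi\ge\delta$. At time $\tau\in[0,1]$, move that excess to $(1-\tau)\xi+\tau\chi_e(\xi)$, and let the other end follow the line equation. Leave lines without such an end unchanged. This defines a continuous homotopy. By the Lipschitz bound in Lemma 5, no excess decreases by more than $\delta\tau$.

Start from a point of $\mathcal F_H$, fix a vertex $v$, and let $M$ be the set of its edges with $\xi_{v,e}\ge2\delta$. By (11),

$$T_v\le w(M)+6\delta=w(M)+\alpha/4.$$

Hence $v$ accepts $M$, and $w(M)\ge T_v+\alpha/2$ by (12).

At time $\tau$, the excess of an edge in $M$ equals $(1-\tau)\xi_{v,e}+\tau w_e$. The excess of any other edge at $v$ is at least $\xi_{v,e}-\delta\tau$, which is at least $(1-\tau)\xi_{v,e}-2\delta\tau$ because $\xi_{v,e}\ge-\delta$. The total excess at $v$ is therefore at least

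$$(1-\tau)T_v+\tau\big(w(M)-6\delta\big)\ge T_v.$$

The homotopy thus stays in $\mathcal F_H$. At time $1$, every edge in $M$ points to $v$, so the homotopy ends in $K(H)$. An edge that points to a vertex never moves, so $K(H)$ is mapped into itself at all times. It follows that the inclusion $K(H)\subseteq\mathcal F_H$ is a homotopy equivalence.

*Step 3: passage to optimal flows.* The set $\mathcal F_H$ is nonempty because $\Phi$ is satisfiable. Give every auxiliary line the excesses $\epsilon$ and $F(\epsilon)$. Each vertex then has total excess at most $3\epsilon<T_v$, so the whole vertex set is oversupplied.

By Theorem 1, the auxiliary optimal set consists of the flows for which (11) is an equality at every vertex. By Theorem 2, this set is a deformation retract of $\mathcal F_H$. Restoring the intermediate nodes identifies it homeomorphically with the set $\{P=\mathbf l\}$ of the lattice network. Therefore

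$$\{\mathbf x:P(\mathbf x)=\mathbf l\}\simeq\mathcal F_H\simeq K(H)\simeq K_\Phi.$$

This set is nonempty. Since the costs are strictly increasing, it is the optimal set of the lattice network for all costs and all $\mathbf u\ge\mathbf l$. ■

*Corollary 2:* Fix a non-affine $f$ as above, and consider feasible instances on $f$-lattice networks with lower limits in $L$.

1) Every nonempty finite simplicial complex is homotopy equivalent to the optimal set of such an instance.
2) Deciding whether the optimal set is connected is PSPACE-hard.
3) No algorithm decides whether the optimal set is simply connected.

*Proof:* Let $\Delta$ be a complex on the vertices $1,\dots,n$. Let $\Phi$ consist of the clause $z_1\vee\dots\vee z_n$ and, for each non-face $M$, the clause $\bigvee_{i\in M}\bar z_i$. Then $K_\Phi$ is the set of points of $[0,1]^n$ whose largest entry is $1$ and whose support is a face of $\Delta$. The map $\mathbf z\mapsto\mathbf z/\sum_i z_i$ is a homeomorphism from $K_\Phi$ onto the geometric realization of $\Delta$. Theorem 3 gives part 1.

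The 1-skeleton of $K_\Phi$ is the graph of satisfying assignments of $\Phi$, with two assignments adjacent when they differ in one variable. Deciding whether this graph is connected is PSPACE-complete for 3-CNF formulas, and the reduction in [19] produces satisfiable formulas. Theorem 3 gives part 2.

From a finite group presentation, one can compute a connected finite simplicial complex with that fundamental group. Triviality of the presented group is undecidable by the Adian–Rabin theorem [20]. The construction in part 1 is effective, which gives part 3. ■

The assumption on $f$ cannot be weakened. If $f$ is affine, GNF is a convex problem and $\mathcal O$ is convex. In the other direction, if $f$ is semialgebraic, then $\mathcal S$ is a compact semialgebraic set and has a finite triangulation. By Corollaries 1 and 2, the homotopy types of optimal sets for a non-affine semialgebraic line are therefore *exactly* those of nonempty finite complexes. This includes the quadratic line of Example 2 for every $0<r<1/2$.

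## VI. Conclusions

We have studied the shape of the optimal flow set of a feasible generalized flow network. All of its non-convexity is confined to the largest oversupplied set, which depends only on the lines and the lower injection limits. The convex relaxation is exact precisely when this set is empty. When the lines not contained in this set are strictly convex, the feasible set deformation retracts onto the optimal set. Any one non-affine line suffices to realize every nonempty finite complex up to homotopy, even on lattice networks of maximum degree three. We have not classified optimal sets up to homeomorphism, and we have not determined whether the strict convexity hypothesis in Theorem 2 can be removed.
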